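# Phase Diagrams in a Hilbert Space of Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay proposed adding and scaling stationary ergodic processes through their conditional probabilities, and measuring angles by a logarithmic inner product. Several ergodic processes can share the same conditional probabilities. We ask how many processes stand at each point of a Hilbert subspace, and find all possible answers when the conditional probabilities are continuous and strictly positive. Such a subspace is a copy of $\mathbb R^d$. A function $N:\mathbb R^d\to\{1,2,\dots,\aleph_0,2^{\aleph_0}\}$ occurs if and only if $N(0)=1$, each set $\{N>m\}$ with $m$ finite is $F_\sigma$, and $\{N=2^{\aleph_0}\}$ is analytic. Every such function arises from any given basis by a uniformly small perturbation that preserves all lengths and angles. The variations can be taken in $\ell^p$ for every $p>2$, whereas $p=2$ permits only $N\equiv1$.

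## I. Preliminary Concepts

**Notation 1 (Pasts and Sequences).** Let $\Sigma=\{1,\dots,q\}$ with $q\ge2$. Let $X$ be the compact space of pasts $(\dots,x_{-2},x_{-1})$, and $\lambda$ the uniform product measure on $X$. A function on $X$ has *memory $n$* if it depends only on the last $n$ symbols. Given $x\in\Sigma^{\mathbb Z}$, we write $f(i)$ or $f(x;i)$ for $f(\dots,x_{i-2},x_{i-1})$. Time intervals consist of integers, and $\mathbb N=\{1,2,\dots\}$.

### A. The Inner Product Space of Kernels

**Definition 1 (Kernels).** A *kernel* is a continuous map $x\mapsto G(\cdot|x)$ from $X$ to the strictly positive probability vectors on $\Sigma$. Sums and scalar multiples are given by Aitchison's operations [1]:
$$(G+G')(\sigma|x)\propto G(\sigma|x)G'(\sigma|x),\qquad(\alpha G)(\sigma|x)\propto G(\sigma|x)^\alpha .$$
The map $\Lambda G=\big(\ln[G(\sigma|\cdot)/G(\sigma+1|\cdot)]\big)_{\sigma<q}$ is a linear bijection onto $C(X,\mathbb R^{q-1})$. Put
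$$\langle G,G'\rangle=\int_X\Lambda G\cdot\Lambda G'\,d\lambda .\tag{1}$$
The *variation* $\operatorname{var}_nG$ is the supremum of $|\Lambda G(x)-\Lambda G(y)|$ over pasts with the same last $n$ symbols. It is comparable to the usual variation of $\ln G$.

**Definition 2 (Phases).** A stationary measure on $\Sigma^{\mathbb Z}$ is *compatible* with $G$ if $G$ is the conditional law of $x_0$ given the past. An ergodic compatible measure is a *phase* of $G$.

Compatible measures are also called $g$-measures [16]. We use three standard facts: they exist, almost all their ergodic components are compatible, and compatibility passes to the limit when kernels converge uniformly and measures converge weakly.

**Remark 1 (Relationship to Chattopadhyay's Space).** On positive Markov chains of finite order, Definition 1 gives the operations of [6], and kernels form the uniform closure of this class. The inner product of [6] is a time average of next-symbol log-ratios along a uniformly random string. For a phase of $G$, the next-symbol law after a word is an average of $G$ over the pasts ending in that word. By continuity and the ergodic theorem, the time average therefore equals (1), after any fixed prefix. In particular, all phases of one kernel occupy the same point. We use the definitions of [6], but none of its results.

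**Lemma 1 (Hilbert Subspaces).** A linear space of kernels is complete for (1) if and only if it is finite dimensional.

*Proof.* By Grothendieck's theorem [15, Theorem 5.2], a closed subspace of $L^2$ of a probability space that consists of bounded functions is finite dimensional. Apply this on $X\times\{1,\dots,q-1\}$. The converse is clear. ∎

### B. Phase Diagrams

**Definition 3 (Phase Diagram).** A *frame* is a linearly independent tuple of kernels $G_1,\dots,G_d$. Its *phase diagram* is the function
$$N(t)=\text{the number of phases of }t_1G_1+\dots+t_dG_d,\qquad t\in\mathbb R^d .$$

Identifying vectors with processes, as in [6], presupposes $N\equiv1$. Our question is: **which functions are phase diagrams?**

**Remark 2 (Earlier Work).** Bramson and Kalikow [5] found the first kernel with more than one phase. Johansson and Öberg [11] proved that square summable variations force a single phase. For each $p>2$, Berger, Hoffman and Sidoravicius [4] gave a non-unique example with variations in $\ell^p$, which has exactly two phases [3]. These results do not determine how the number of phases can vary along a subspace.

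The closest result concerns a different family, the equilibrium states of the multiples $t\varphi$ of a potential. On a half-line, Kucherenko and Quas [13, Theorem 2] realize any upper semicontinuous function with values in $\{1,\dots,\ell,\infty\}$ as the number of ergodic equilibrium states. Transitions at prescribed temperatures are also constructed in [14] and [2]. These constructions place the states on disjoint invariant sets, whereas every phase of a kernel has full support. Our condition is necessary and sufficient, and it admits unbounded, nowhere continuous and non-Borel functions.

## II. Constraints on Phase Diagrams

**Definition 4 (Admissible Functions).** A function $N:\mathbb R^d\to\mathbb N\cup\{\aleph_0,2^{\aleph_0}\}$ is *admissible* if:

1. $N(0)=1$;
2. $\{N>m\}$ is $F_\sigma$ for each $m\in\mathbb N$;
3. $\{N=2^{\aleph_0}\}$ is analytic, that is, a projection of a Borel set.

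**Proposition 1 (Necessity).** Every phase diagram is admissible.

*Proof.* The only phase of the zero kernel is the uniform i.i.d. process. Let $\mathcal M$ be the compact space of stationary measures. The set of pairs $(t,\mu)$ with $\mu$ compatible with $\sum t_jG_j$ is closed in $\mathbb R^d\times\mathcal M$.

Distinct phases are mutually singular, and every compatible measure is a mixture of phases. Hence $N(t)>m$ exactly when there are $m+1$ linearly independent compatible measures. Independence is an open condition, since it is witnessed by a nonzero determinant of cylinder probabilities. Thus $\{N>m\}$ is the projection of a relatively open subset of a closed subset of $\mathbb R^d\times\mathcal M^{m+1}$. It is therefore $\sigma$-compact.

The ergodic measures form a $G_\delta$ set, so the pairs $(t,\mu)$ with $\mu$ a phase form a Borel set. Each section is countable or has cardinality $2^{\aleph_0}$. By the Mazurkiewicz–Sierpiński theorem, the parameters at which a Borel set has an uncountable section form an analytic set [12, §§13, 29]. ∎

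### A. Encoding by Families of Sets

**Definition 5 (Rules).** A *rule* assigns to each $t\in\mathbb R^d$ a family $K_t$ of finite subsets of $\mathbb N$. Each $K_t$ must contain $\varnothing$ and be closed under taking subsets, and each set $\{t:F\in K_t\}$ must be $F_\sigma$. A set $I\subseteq\mathbb N$ is *allowed at $t$* if all its finite subsets belong to $K_t$.

**Lemma 2 (Encoding).** If $N$ is admissible, some rule has exactly $N(t)$ allowed sets at every $t$. They are all finite unless $N(t)=2^{\aleph_0}$.

*Proof.* The analytic set $\{N=2^{\aleph_0}\}$ has a Suslin representation [12, §25]
$$\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{n\ge1}C_{\alpha_1\cdots\alpha_n},$$
where the sets $C_\theta$ are closed and decrease when the word $\theta$ is extended. Identify $\mathbb N$ with the set of all nonempty words $\theta$ together with spare elements $\star_1,\star_2,\dots$.

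A *chain* is a nonempty finite set of words ordered linearly by extension. List the chains as $R_1,R_2,\dots$ in increasing order of $\sum_{c\in R}2^c$, so that subchains come first. Put $C(R)=\bigcap_{\theta\in R}C_\theta$. Let $K_t$ consist of $\varnothing$ and, for each positive integer $m<N(t)$, one further set:
$$R_m\ \text{ if }t\in C(R_m),\qquad\{\star_m\}\ \text{ otherwise}.$$
The ordering makes $K_t$ closed under subsets. Each membership condition intersects $\{N>m\}$ with a closed or an open set, so this is a rule. Also $|K_t|=\min(N(t),\aleph_0)$.

An infinite allowed set consists of comparable words $\theta$ with $t\in C_\theta$, which forces $N(t)=2^{\aleph_0}$. Conversely, if $t\in\bigcap_nC_{\alpha_1\cdots\alpha_n}$, then all $2^{\aleph_0}$ sets of prefixes of $\alpha$ are allowed. ∎

### B. Testing a Rule with Finite Precision

The next lemma adapts the tests for $F_\sigma$ hypotheses of Cover [8] and of Dembo and Peres [9]. For a ball $B$, we write $2B$ and $3B$ for its concentric dilates.

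**Lemma 3 (Schedule of Tests).** Given a rule, there are a set $\mathcal T\subseteq\mathbb N$, nonempty sets $F_k\subseteq[1,k]$, and closed balls $B_k$ of radius at least $1/k$, for $k\in\mathcal T$, such that for all $t$ and all nonempty finite $F$:

(a) if $F\notin K_t$, then $F_k=F$ and $t\in B_k$ for infinitely many $k$;

(b) if $F\in K_t$, then $F_k=F$ and $t\in3B_k$ for only finitely many $k$.

*Proof.* Every open set $O$ has a countable cover by closed balls $B$ such that $3B\subseteq O$ and each point lies in finitely many of the $3B$. Indeed, exhaust $O$ by compact sets $Q_i\subseteq\operatorname{int}Q_{i+1}$, with $Q_0=Q_{-1}=\varnothing$. Cover $Q_i\setminus\operatorname{int}Q_{i-1}$ by finitely many balls with $3B\subseteq O\setminus Q_{i-2}$.

Write $\{t:F\notin K_t\}$ as a decreasing intersection of open sets $O_{F,m}$, and cover each in this way. Assign distinct, sufficiently large indices $k$ to the countably many triples $(F,m,B)$. In case (a), $t$ lies in every $O_{F,m}$. In case (b), it lies in only finitely many. ∎

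## III. Kernels That Estimate Their Own Coordinates

We build countably many channels, each passing one bit from long time scales to short ones, as in [5], [4]. Each scale reads the next by subtracting the stronger signals it already knows, as in superposition coding [7]. It also estimates $t$ from the sample path, and interrupts a channel when the active channels appear to violate the rule.

Fix a rule, its schedule, an integer $L\ge1$, and a positive nondecreasing function $\omega(n)\to\infty$.

### A. Scales and Slots

**Notation 2 (Scales).** Choose integers $2\le r_1\le r_2\le\cdots$ tending to infinity, with $r_{k+1}\le r_k+1$ and $r_k^4=O(\omega(k))$. Define
$$n_{k+1}=r_k^4n_k,\qquad v_k=\sqrt{n_k\ln(k+1)},\qquad a_k=r_k^4v_k/n_k .$$
Then $n_{k+1}\ge16n_k$, $v_{k+1}\sim r_k^2v_k$ and $a_{k+1}\sim r_k^{-2}a_k$. Take $n_1\ge L+5d$ so large that $\sum_ka_k\le1$. These relations give $v_k/n_k=o(1/k)$ and
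$$n_ka_{k+1}\sim r_k^2v_k,\qquad n_k\sum_{m\ge k+2}a_m=O(v_k),\qquad\sum_{m\le k-2}n_ma_m=O(v_k).\tag{2}$$
At level $k$, errors will have order $v_k$ and signals order $r_k^2v_k$.

**Definition 6 (Slots).** Let $Z$ be the set of pasts ending in at least $L$ ones. For each $l\ge L$, the pasts ending in exactly $l$ ones form a *slot*. Name the slots in increasing order of $l$. First come $A_0,\dots,A_d$, of *rank* $0$. Then, for each *channel* $c=1,2,\dots$, come $3d$ slots $A_{c,k,j}$ of rank $c$, where $1\le j\le d$ and $k$ is read modulo $3$.

For $k\ge1$, there are at most $5dk$ slots of rank at most $k$. Their indicators have memory $L+5dk\le n_k$.

### B. Switches

Put $\psi(u)=e^u/(1+e^u)$ and $z_u=\mathbf 1\{x_u=1\}$.

**Definition 7 (Switches).** We define $s_{c,k}:X\to\{0,1\}$ by induction on the *level* $k$, with $s_{c,k}=0$ for $c>k$. For $c\le k$, form the finite sum
$$h_{c,k}=a_{k-2}s_{c,k-2}+a_{k-5}s_{c,k-5}+\cdots .$$
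For an interval $J$ and parameters $(\beta',t')\in\mathbb R\times\mathbb R^d$, put
$$D_{c,k,j}(J;\beta',t')=\sum_{u\in J}\mathbf 1_{A_{c,k+1,j}}(u)\Big(z_u-\psi\big(\beta'+t'_jh_{c,k}(u)\big)\Big).$$
At time $i$, level $k$ takes $J=[i-n_k,i)$ and proceeds as follows.

1. *Estimate.* For $0\le j\le d$, let $\ell_j$ be $\psi^{-1}$ of the average of $z_u$ over those $u\in J$ with $\mathbf 1_{A_j}(u)=1$. Set $\ell_j=0$ if this is undefined. Put $\hat\beta=\ell_0$ and $\hat t_j=\ell_j-\ell_0$.
2. *Listen.* Channel $c\le k$ is *heard* if $\max_j|D_{c,k,j}(J;\hat\beta,\hat t)|>r_kv_k$.
3. *Veto.* If $k\in\mathcal T$, $\hat t\in2B_k$, and all channels of $F_k$ are heard, then channel $\max F_k$ is *vetoed*.
4. *Hold.* Set $s_{c,k}(i)=1$ exactly when $c$ is heard and not vetoed at some time in $[i-n_k,i]$.

Inductively, steps 1–3 have memory $2n_k$, and $s_{c,k}$ has memory $3n_k$. For $1\le j\le d$, define
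$$f_j=\mathbf 1_{A_j}+\sum_{k\ge1}a_k\sum_{c\le k}s_{c,k}\mathbf 1_{A_{c,k,j}},\qquad\Lambda E_j=(f_j,0,\dots,0).\tag{3}$$

**Lemma 4 (Regularity).** Each $f_j$ is continuous, takes values in $[0,1]$, and vanishes off $Z$. Moreover,
$$\operatorname{var}_nE_j=O\Big(\omega(n)\sqrt{(\ln\ln n)/n}\Big).$$

*Proof.* The slots are disjoint subsets of $Z$. The $k$th term of the series lies in $[0,a_k]$ and has memory $3n_k$. This gives the first assertions.

For large $n$, let $k$ be least with $3n_k>n$, so that $k=O(\ln n)$. The variation is at most $\sum_{m\ge k}a_m=O(a_k)$, and $a_k\le r_k^4\sqrt{3\ln(k+1)/n}$. ∎

## IV. Counting the Phases

In this section we fix $t\ne0$ and a kernel $H$ of memory $L$, and study
$$G=H+\sum_jt_jE_j .$$
On $Z$, the function $H(1|\cdot)$ is a constant $\psi(\beta)$. Hence $p=G(1|\cdot)$ equals $\psi(\beta)$ on $A_0$ and $\psi(\beta+t_j)$ on $A_j$. On $A_{c,k+1,j}$,
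$$p=\psi\big(\beta+t_j(h_{c,k}+a_{k+1}s_{c,k+1}+a_{k+4}s_{c,k+4}+\cdots)\big).\tag{4}$$

**Notation 3 (Frozen Kernels).** For $I\subseteq\mathbb N$ and $M\in\mathbb N$, obtain $G^{I,M}$ by replacing $s_{c,k}$ in (3) with the constant $\mathbf 1_I(c)$ whenever $k>M$. These kernels converge uniformly to $G$ as $M\to\infty$. They and $G$ have a common lower bound $\gamma>0$.

Lemmas 5–7 apply to $G$, and also to $G^{I,M}$ at levels $k\le M$, with $p$ and the switches in (4) taking their frozen values. In these three lemmas, constants and the meaning of "large $k$" do not depend on $I$, $M$ or the sequence. They depend on a channel only where indicated.

### A. Transmission Between Levels

**Definition 8 (Calm and Rich Sequences).** Put
$$W_k=[-3n_k,3n_k],\qquad V_k=[-5n_k,5n_k]\subseteq W_{k+1}.$$
A sequence is *$k$-calm* if, for every slot $A$ of rank at most $k$ and every interval $J\subseteq V_k$,
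$$\Big|\sum_{u\in J}\mathbf 1_A(u)\big(z_u-p(u)\big)\Big|\le20v_k .$$
It is *$(k,b)$-rich* if each slot of rank $c\le b$ is visited at least $\delta_cn_k$ times in every interval $J\subseteq V_k$ with $|J|\ge n_k/2$. The constants $\delta_c>0$ are chosen next.

**Lemma 5 (Typical Sequences).** There are constants $\delta_c>0$ and numbers $\epsilon_{k,b}$, summable in $k$ for each $b$, such that every compatible measure gives probability at least $1-\epsilon_{k,b}$ to the $k$-calm, $(k,b)$-rich sequences.

*Proof.* For each slot, the partial sums from the left end of $V_k$ form a martingale with at most $11n_k$ increments, each bounded by $1$. By the maximal Azuma inequality, its modulus exceeds $10v_k$ with probability at most $2(k+1)^{-4}$. A union bound over at most $5dk$ slots handles calmness.

Suppose the slots of rank $c$ have memory $l$. Given any past, the next $l$ symbols produce a visit to a prescribed such slot with probability at least $\gamma^l$. The number of visits in $J$ therefore dominates a binomial variable with $n_k/(2l)-O(1)$ trials and success probability $\gamma^l$. Take $\delta_c=\gamma^l/(4l)$. The failure probability is exponentially small in $n_k$, and there are only $O(n_k^2)$ intervals. ∎

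The *splice* of sequences $y$ and $x$ agrees with $y$ at negative times and with $x$ at nonnegative times. We state the next two lemmas for splices, since uniqueness will require this. Taking $y=x$ gives statements about one sequence.

**Lemma 6 (Reading the Next Level).** Let $k$ be large, let $x,y$ be $k$-calm and $(k,0)$-rich, and let $w$ be their splice. For every $c\le k$, the decisions of level $k$ in $w$ at each time $i\in[-4n_k,3n_k]$ satisfy:

(a) $|\hat t-t|<1/k$;

(b) if $s_{c,k+1}=0$ throughout $V_k$ in both $x$ and $y$, then $c$ is not heard;

(c) if $s_{c,k+1}=1$ throughout $V_k$ in both, both are $(k,c)$-rich, and $k$ is large depending on $c$, then $c$ is heard.

*Proof.* Split $J=[i-n_k,i)\subseteq V_k$ into its negative part $J^-$ and nonnegative part $J^+$. One of them has length at least $n_k/2$.

On $J^-$, everything computed from $w$ agrees with $y$. On $J^+$, the symbols agree with $x$. Indicators of slots of rank at most $k$ agree with those of $x$ except at $O(k)$ times, and $s_{c,m}$ agrees except at at most $3n_m$ times.

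Thus $w$ visits each $A_j$ at least $\delta_0n_k-O(k)$ times in $J$. The function $p$ is constant on $A_j$, and the sum of $z_u-p$ over these visits is $O(v_k)$. Since $\psi^{-1}$ is locally Lipschitz,
$$|\hat\beta-\beta|+|\hat t-t|=O(v_k/n_k).$$
This proves (a).

Write $D=D_{c,k,j}$, with a superscript for the sequence. Since $\psi$ is Lipschitz and $0\le h_{c,k}\le1$, replacing the estimates by $(\beta,t)$ costs $O(v_k)$. Replacing $w$ by $x$ on $J^+$ costs $O(k+\sum_{m\le k-2}n_ma_m)$, which is $O(v_k)$ by (2). Hence
$$D^w(J;\hat\beta,\hat t)=D^y(J^-;\beta,t)+D^x(J^+;\beta,t)+O(v_k).\tag{5}$$
Calmness lets us replace $z_u$ by $p(u)$ on the right at a cost of $O(v_k)$. By (2), dropping the levels above $k+1$ from (4) has the same cost. So, with $h=h_{c,k}(u)$,
$$D^x(J^+;\beta,t)=\sum_{u\in J^+}\mathbf 1_{A_{c,k+1,j}}(u)\,s_{c,k+1}(u)\Big[\psi\big(\beta+t_j(h+a_{k+1})\big)-\psi(\beta+t_jh)\Big]+O(v_k),$$
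and likewise for $y$ on $J^-$.

In case (b) both sums vanish. Then (5) is $O(v_k)$ for every $j$, which is below $r_kv_k$ for large $k$.

In case (c), choose $j$ with $t_j\ne0$. All brackets have the sign of $t_j$ and modulus at least $\kappa a_{k+1}$, where $\kappa>0$ depends only on $\beta$ and $t$. So (5) has modulus at least
$$\kappa\delta_cn_ka_{k+1}-O(v_k)\sim\kappa\delta_cr_k^2v_k,$$
which eventually exceeds $r_kv_k$. ∎

**Lemma 7 (Relay).** Let $k,x,y,w$ be as in Lemma 6, and let $c\le k$. The hypotheses below concern both $x$ and $y$, and the conclusions concern $w$.

(a) If $s_{c,k+1}=0$ on $V_k$, then $s_{c,k}=0$ on $W_k$.

Suppose further that $x,y$ are $(k,c)$-rich, that $k$ is large depending on $c$, and that $F$ is a set with $\max F=c$.

(b) If $F\in K_t$ and $s_{c',k+1}=\mathbf 1_F(c')$ on $V_k$ for all $c'\le c$, then $s_{c,k}=1$ on $W_k$.

(c) If $F_k=F$, $t\in B_k$, and $s_{c',k+1}=1$ on $V_k$ for all $c'\in F\setminus\{c\}$, then $s_{c,k}=0$ on $W_k$.

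*Proof.* The values of $s_{c,k}$ on $W_k$ are determined by the decisions in $[-4n_k,3n_k]$. So (a) follows from Lemma 6(b).

In (b), the channels up to $c$ heard at these times are exactly those of $F$. A veto of $c$ would require $F_k\subseteq F$, hence $F_k\in K_t$. It would also require $\hat t\in2B_k$, hence $t\in3B_k$. Since $[1,c]$ has finitely many subsets, Lemma 3(b) excludes this for large $k$.

In (c), we have $\hat t\in2B_k$, and all channels of $F\setminus\{c\}$ are heard. Thus $c$ is vetoed whenever it is heard. ∎

### B. Signatures of Phases

**Definition 9 (Signature).** A sequence has *signature* $I\subseteq\mathbb N$ if:

(i) for all large $k$, we have $s_{c,k}=0$ on $W_k$ simultaneously for all $c\notin I$;

(ii) for each $c\in I$, we have $s_{c,k}=1$ on $W_k$ for all large $k$.

A phase has signature $I$ if almost every sequence does.

Call a sequence *regular* if, for each $b$, it is $k$-calm and $(k,b)$-rich for all large $k$. By Lemma 5 and Borel–Cantelli, regular sequences have full measure in every phase of $G$.

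**Lemma 8 (No Other Phases).** Every phase $\mu$ of $G$ has a signature, and this signature is allowed at $t$.

*Proof.* Let $I(x)$ be the set of $c$ such that $s_{c,k}$ takes the value $1$ in $W_k$ for infinitely many $k$. For regular $x$, Lemma 7(a) gives a level $k_0(x)$ such that, for all $k\ge k_0(x)$ and all $c$,
$$s_{c,k}\text{ takes the value }1\text{ in }W_k\ \Longrightarrow\ s_{c,k+1}\text{ takes the value }1\text{ in }V_k .$$
Since $V_k\subseteq W_{k+1}$, this iterates. It gives (i) for $I(x)$, and shows that for $c\in I(x)$,
$$s_{c,k+1}\text{ takes the value }1\text{ in }V_k\text{ for all large }k.\tag{6}$$
As $V_k\pm1\subseteq W_{k+1}$, the set $I(x)$ is almost surely shift invariant. By ergodicity it equals a constant set $I$.

We show by induction on $c\in I$ that $F=I\cap[1,c]$ belongs to $K_t$, and that (ii) holds almost surely for $c$. Assume (ii) for the smaller elements of $I$. If $F\notin K_t$, Lemmas 3(a) and 7(c) make $s_{c,k}$ vanish on $W_k$ for infinitely many $k$, contradicting (6). Hence $F\in K_t$.

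Now Lemma 7(b) shows, for large $k$, that a zero of $s_{c,k}$ in $W_k$ forces a zero of $s_{c,k+1}$ in $V_k$. This also iterates. Together with (6), failure of (ii) therefore makes $s_{c,k+1}$ nonconstant on $V_k$ for all large $k$.

By the hold step, every run of ones of $s_{c,k+1}$ is longer than $n_{k+1}$. By stationarity, this switch changes value at a given time with probability at most $2/n_{k+1}$. It is thus nonconstant on $V_k$ with probability at most $20n_k/n_{k+1}\to0$. By Fatou's lemma, (ii) fails with probability zero.

This completes the induction. Every nonempty finite subset of $I$ lies in one of the sets $F$, so $I$ is allowed. ∎

**Lemma 9 (Existence).** Every set $I$ allowed at $t$ is the signature of a phase of $G$.

*Proof.* Let $\mu_M$ be compatible with $G^{I,M}$. Let $\Omega_{k,b}$ be the clopen event that $s_{c,k}=\mathbf 1_I(c)$ on $W_k$ for all $c\le b$.

Fix $b$, take $k$ large depending on $b$, and let $M\ge k$. Suppose a sequence is $m$-calm for $G^{I,M}$ and $(m,b)$-rich for all $k\le m\le M$. Level $M+1$ is frozen at the desired values. Applying Lemma 7(a),(b) successively at levels $M,M-1,\dots,k$ places the sequence in $\Omega_{k,b}$. Hence
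$$\mu_M(\Omega_{k,b})\ge1-\sum_{m\ge k}\epsilon_{m,b}.$$
A weak limit point $\mu$ of the $\mu_M$ is compatible with $G$ and satisfies the same bound. So $\mu(\Omega_{k,b})\to1$ for every $b$.

If the signature of a phase $\nu$ differs from $I$ within $[1,b]$, then $\nu(\Omega_{k,b})\to0$. By Lemma 8 and dominated convergence, almost every ergodic component of $\mu$ has signature $I$. ∎

The last step deduces uniqueness from absolute continuity of futures, an approach also used in [10].

**Lemma 10 (Uniqueness).** Two phases $\mu,\nu$ of $G$ with the same finite signature are equal. This phase is weak Bernoulli, that is, $\beta$-mixing.

*Proof.* Let $x,y$ be regular sequences with this signature $I$, and let $w$ be their splice. Since $I$ is finite and allowed, Lemma 7(a),(b) gives, for all large $k$ and simultaneously for all $c$,
$$s_{c,k}(w;i)=\mathbf 1_I(c)=s_{c,k}(x;i),\qquad0\le i\le3n_k .$$
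For $i\ge3n_k$ the two switches agree because they have memory $3n_k$. So all high levels agree at all nonnegative times. The finitely many remaining levels and $H$ have finite memory. All slot indicators agree once $x$ has shown a symbol other than $1$ at a nonnegative time, which happens by richness. Therefore
$$G(w;i)=G(x;i)\quad\text{for all large }i.\tag{7}$$

Let $\mathbb P_\xi$ be the law of the future generated by $G$ from the past $\xi$. For pasts $\xi,\eta$, let $Y_m$ be the set of futures along which the two conditional laws agree from time $m$ onward. By (7) and Fubini's theorem, $\mathbb P_\xi(\bigcup_mY_m)=1$ for $\mu\otimes\nu$-almost every $(\xi,\eta)$.

Every initial cylinder $C$ meeting $Y_m$ satisfies $\mathbb P_\xi(C)\le\gamma^{-m}\mathbb P_\eta(C)$, since only the first $m$ factors can differ. Open sets are disjoint unions of initial cylinders. Outer regularity then gives $\mathbb P_\xi(B\cap Y_m)\le\gamma^{-m}\mathbb P_\eta(B)$ for every Borel set $B$. Thus $\mathbb P_\xi\ll\mathbb P_\eta$ for almost every pair.

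For $\nu$-almost every $\eta$, the measure $\mathbb P_\eta$ is carried by futures with the word frequencies of $\nu$. Hence $\mu$-almost every future has those frequencies, and $\mu=\nu$.

Finally, by [10, Theorem 3], a phase is weak Bernoulli if and only if $\mathbb P_\xi\ll\mathbb P_\eta$ for almost every pair of its pasts. ∎

## V. Phase Diagrams of Hilbert Subspaces

**Proposition 2 (Classification).** On every alphabet with at least two symbols, the phase diagrams are exactly the admissible functions.

More precisely, let $G_1,\dots,G_d$ be any frame, let $N$ be admissible, let $\varepsilon>0$, and let $\omega$ be positive, nondecreasing and unbounded. There is a frame $G'_1,\dots,G'_d$ such that:

1. its phase diagram is $N$;
2. $\langle G'_i,G'_j\rangle=\langle G_i,G_j\rangle$ and $\sup_X|\Lambda G'_j-\Lambda G_j|<\varepsilon$ for all $i,j$;
3. $\operatorname{var}_nG'_j=O\big(\omega(n)\sqrt{(\ln\ln n)/n}\big)$;
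4. whenever $N(t)\le\aleph_0$, all phases of $\sum_jt_jG'_j$ are weak Bernoulli.

*Proof.* Necessity is Proposition 1. For the converse, identify each kernel with its image under $\Lambda$, and let $(K_t)$ be the rule of Lemma 2. For a large integer $L$, construct $E_1,\dots,E_d$ from the rescaled rule $t\mapsto K_{Lt}$.

The kernels $G_j^L(x)=G_j(\dots,1,1,x_{-L},\dots,x_{-1})$ have memory $L$ and converge uniformly to $G_j$. Put
$$P_j=\mathbf 1_{X\setminus Z}\,G_j^L,\qquad Q_j=\mathbf 1_Z\,G_j^L+L^{-1}E_j .$$
Every $P_i$ is orthogonal to every $Q_j$. Let $\Gamma,\Gamma_P,\Gamma_Q$ be the Gram matrices of $(G_j),(P_j),(Q_j)$. Since $\lambda(Z)=q^{-L}$ and $0\le f_j\le1$, we have $\Gamma_P\to\Gamma$ and $\Gamma_Q\to0$ as $L\to\infty$. For large $L$ we may therefore define
$$S=(\Gamma-\Gamma_Q)^{1/2}\,\Gamma_P^{-1/2},\qquad G'_j=\sum_iS_{ji}P_i+Q_j .$$
The new Gram matrix is $S\Gamma_PS^{\mathsf T}+\Gamma_Q=\Gamma$. As $S$ tends to the identity, $G'_j\to G_j$ uniformly. This proves statement 2 for large $L$. Statement 3 follows from Lemma 4.

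At $t=0$ the only phase is i.i.d. For $t\ne0$,
$$\sum_jt_jG'_j=H+\sum_j(t_j/L)E_j,$$
where $H$ has memory $L$. Section IV applies with parameter $t/L$, at which the rescaled rule equals $K_t$.

If $N(t)\le\aleph_0$, there are $N(t)$ allowed sets, all finite. Lemmas 8–10 put them in bijection with the phases and show that these are weak Bernoulli. If $N(t)=2^{\aleph_0}$, Lemma 9 gives $2^{\aleph_0}$ distinct phases, which is the largest possible number. ∎

**Corollary 1 (To Proposition 2: Transition Sets).** As the frame varies, the sets $\{N>1\}$, $\{N\ge\aleph_0\}$ and $\{N=2^{\aleph_0}\}$ range exactly over the $F_\sigma$, the $F_{\sigma\delta}$ and the analytic subsets of $\mathbb R^d\setminus\{0\}$, respectively.

*Proof.* Necessity follows from admissibility. For an $F_\sigma$ set $A$, take $N=1+\mathbf 1_A$. For a decreasing intersection of $F_\sigma$ sets $A_m$ avoiding $0$, take $N=1+\sum_m\mathbf 1_{A_m}$, reading an infinite sum as $\aleph_0$. For an analytic set, take $N=2^{\aleph_0}$ on the set, $N(0)=1$, and $N=\aleph_0$ elsewhere. ∎

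**Corollary 2 (To Proposition 2: The Exponent Two).** For $p\le2$, frames with variations in $\ell^p$ have only the phase diagram $N\equiv1$. For $p>2$, they have every admissible phase diagram.

*Proof.* Square summability of variations is preserved by linear combinations and implies uniqueness [11]. For $p>2$, take $\omega(n)=\ln(n+2)$. ∎

**Remark 3 (Limits of the Regularity Bound).** Statement 3 of Proposition 2 cannot be improved to $O(n^{-1/2})$. By [3, Theorem 1], a kernel has one phase if the variations of its logarithm are eventually at most $Cn^{-1/2}$ with $C<2$. A frame with variations $O(n^{-1/2})$ thus has $N=1$ near the origin.

## VI. Example

Start with any positive binary Markov chain other than fair coin tossing. Proposition 2 gives kernels $G$, uniformly as close to it as we wish and of the same norm, with each of the following behaviors.

*Noise can create phases.* In [6], the multiple $0.1G$ models severe corruption of $G$ by noise. We can arrange that $0.1G$ has $2^{\aleph_0}$ phases, while every other multiple of $G$ has exactly one.

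*The count can be arithmetic.* We can arrange that $\alpha G$ has exactly $b$ phases when $\alpha=a/b$ in lowest terms, and one phase when $\alpha$ is irrational. No kernel has uniqueness precisely at the rational multiples, because the irrationals are not $F_\sigma$.

*The count can be non-Borel.* By Corollary 1, the set of $\alpha$ for which $\alpha G$ has uncountably many phases need not be Borel.

In two dimensions, we can choose orthonormal kernels $G,G'$ such that $G+G'$ has exactly two phases, while every other point of their plane determines a single weak Bernoulli process.

## VII. Summary, Conclusion & Future Work

We determined all functions that count ergodic processes along a Hilbert space of continuous positive kernels. Apart from the value at the origin, the only constraints are those of descriptive set theory. Lengths, angles and uniform approximation add no restriction, and neither do variations in $\ell^p$ for $p>2$.

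Two questions remain open here. The first is the exact regularity, between Remark 3 and Proposition 2, at which all admissible functions appear. The second is which diagrams occur along the positive multiples of a monotone binary kernel, since our construction is not monotone.
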